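# Local Planning in Stochastic MDPs at Nearly the Cost of Deterministic Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a subpolynomial term in the exponent, how many simulator calls are needed to estimate the optimal value of one state of an arbitrary Markov Decision Process (MDP). With $A$ actions and horizon $h$, even a deterministic MDP requires $\Omega(A^h)$ calls. We prove that, for every fixed $A\ge2$, accuracy $\epsilon$ is attained with $A^h\exp((h/\epsilon)^{o(1)})$ calls. No assumption is made on the number of states, their geometry or the support of the transitions. For discounted MDPs with effective horizon $H=1/(1-\gamma)$, it follows that the optimal exponent of $1/\epsilon$ lies between $\log A/\log(1/\gamma)$ and $\log A/\log(1/\gamma)+H^{o(1)}$. The leading term has order $H$, and the best general upper bound we know of in the literature is more than twice as large.

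## 1 Introduction

Discounting suggests that learning the value of a state should take an effort that does not depend on the size of the environment. Prashant and Easwaran [1] develop this idea by replacing an MDP with small sub-MDPs. They assume a metric under which each state has at most $A$ possible successors, so that a neighborhood of radius $h$ has $O(A^h)$ states.

Without such an assumption, a neighborhood of radius one can be infinite. Kearns, Mansour and Ng [2] showed that a single value can still be estimated at a cost independent of the number of states. Their upper bound is quasi-polynomial in $1/\epsilon$, while their lower bound, which comes from a deterministic tree, is $\Omega(\epsilon^{-d_\gamma})$ with

$$d_\gamma=\frac{\log A}{\log(1/\gamma)}.$$

We ask how much of this gap is a real cost of random transitions. Almost none of it is: up to lower-order terms, every MDP can be solved at the cost of enumerating $A^h$ states.

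**Table 1.** Worst-case exponent of $1/\epsilon$ for estimating one optimal value.

| Result | Transitions | Exponent |
|---|---|---|
| Lower bound [2] | deterministic | $d_\gamma$ |
| Optimistic planning [3] | deterministic | $d_\gamma$ |
| StOP [4] | $B$ successors per action | $2+d_\gamma+\log B/\log(1/\gamma)$ |
| Sparse sampling [2] | arbitrary | not polynomial |
| Multilevel iteration [5] | arbitrary | finite, above $2d_\gamma$ |
| Tiered planning **(this work)** | arbitrary | $d_\gamma+H^{o(1)}$ |

### 1.1 Our Contributions

1. **We show that randomness adds only $H^{o(1)}$ to the exponent of local planning** (Theorem 13). Losing a constant factor at each step would add order $H$, and identifying the leading term alone would leave $o(H)$.
2. **We nearly determine the query complexity of games against nature.** For $n$ alternating binary moves it is $2^{n/2+n^{o(1)}}$ at inverse-polynomial accuracy (Corollary 14).

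## 2 Related Works

The cost of learning all values of a finite MDP is well understood [6, 7], and is at least linear in the number of states. For one state, TrailBlazer [8] improves on sparse sampling when branching is finite or action gaps are favorable. Grill et al. [9] obtained a polynomial bound under entropy regularization and noted that none was known without it; see also [10]. Recent papers [11, 12] study single-state estimation under geometric or smoothness assumptions.

Beck, Jentzen, Kleinberg and Kruse [5] proved a polynomial bound for general MDPs. Their Theorem 1.1 needs a branching parameter of at least $4A^2H^2$ per Bellman iteration. Drucker [13] approximated alternating games against nature, with exponentially small error, in $2^{(1-c)n}$ queries for a small constant $c>0$. These are the closest earlier results.

Several of our tools have precedents. Lemma 6 combines multilevel Monte Carlo [14, 5] with reward shaping [15]. Lemma 7 iterates the reward-weighted update of [16], implemented by rejection sampling as in parallel repetition proofs [17]. Proposition 8 amplifies a small saving recursively, in the spirit of [13], and truncates increments as in [18]. Lemma 9 is a sequential relative of Clarkson's sampling lemma [19]. Section 5.2 uses trajectory trees [20]. We prove everything that we need.

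## 3 Problem Formalization and Preliminaries

### 3.1 Notation

Fix $A\ge2$. Constants may depend on $A$. The state space is any standard Borel space. A simulator call at $(s,a)$ returns a reward in $[0,1]$ and a successor. Calls are made only at the given state or at states already returned. We write $Pf(s,a)$ for the mean of $f$ at the successor and $V^*$ for the optimal value.

In an *$h$-step problem* we identify states with histories. A single payoff in $[0,1]$ is received at the end and is sampled by one call. This covers summed rewards whose total lies in $[0,1]$. For a terminal function $F$, let $TF(s)$ be the largest expectation of $F$ attainable from $s$.

### 3.2 Problem Formalization

**Definition 1 (Accuracy).** An estimate $\hat v$ of $v$ has *accuracy* $\xi$ if $\mathbb E|\hat v-v|\le\xi$. It is *$(\epsilon,\delta)$-correct* if $\mathbb P(|\hat v-v|\le\epsilon)\ge1-\delta$.

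It suffices to bound accuracy and expected cost. To get an $(\epsilon,\delta)$-correct estimate, take the median of $O(\log(2/\delta))$ runs of accuracy $\epsilon/10$, each cut off at ten times its expected cost.

**Problem 2.** Find the least number of calls that gives an $(\epsilon,\delta)$-correct estimate of $V^*(s)$ in every MDP with $A$ actions.

**Proposition 3 (Lower Bound [2]).** For $\epsilon<1/2$ and $\delta\le1/3$, horizon $h$ requires $A^h/3$ calls, and discount $\gamma$ requires $\Omega_\gamma(\epsilon^{-d_\gamma})$ calls.

*Proof.* Take a deterministic $A$-ary tree of depth $h$ in which either no leaf or one random leaf pays 1. Fewer than $A^h/3$ calls distinguish the two cases with advantage less than $1/3$. With discounting, use the largest $h$ for which $\gamma^h>2\epsilon$. ∎

### 3.3 Setting Formalization

Our auxiliary problems have transitions and payoffs that are computed by other planners, so their calls have unequal costs.

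**Definition 4 (Prices).** A *price* is a known positive function $\chi$ on histories such that every successor of $(s,a)$ has price $\chi(s)u(a|s)$. Here $u(\cdot|s)$ is a known distribution with all probabilities at least $1/(2A)$. A call at $s$ is charged $\chi(s)$. A solver has *overhead* $\Omega$ if its expected total charge from $s$ is at most $\Omega\chi(s)$.

The basic example is $\chi=A^{\text{steps remaining}}$. Positive linear combinations of prices are prices.

We use the following conventions.

- A function is *available* if a procedure returns a $[0,1]$-valued sample with that mean. Runs use fresh randomness, so expected costs compose by Wald's identity.
- Lipschitz functions of available quantities are estimated by averaging. This costs a factor polynomial in the Lipschitz constant and the inverse accuracy.
- The output of a procedure may be appended to a history as part of a transition. A problem that begins with such a chance move is solved to accuracy $\xi$ by averaging over $O(\xi^{-2})$ draws of it.

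## 4 Local Approximation over Short Horizons

We first build a solver for priced problems. Section 5 applies it only to blocks of logarithmic length.

**Lemma 5 (Killing).** Let $F\ge W$ be terminal functions of an $m$-step problem, and let $\lambda>0$. Put $\mathrm{gap}(s,a)=TW(s)-P(TW)(s,a)$. On taking $a$ at $s$, flag the walk as killed with probability $\min(1,\mathrm{gap}(s,a)/\lambda)$. Let $\Lambda_t$ indicate that it reaches $s_t$ unflagged. Under every policy,

$$\mathbb P(\text{killed})\le\big(TW(s_0)-\mathbb EW(s_m)\big)/\lambda,\tag{1}$$

$$\mathbb E[\Lambda_t(TF-TW)(s_t)]\le(TF-TW)(s_0)+\lambda\,\mathbb P(\text{killed}).\tag{2}$$

For $\lambda\le1$, changing the killing probabilities by at most $\zeta$ adds $O(m\zeta)$ to these bounds.

*Proof.* The expected gaps sum to $TW(s_0)-\mathbb EW(s_m)$, which gives (1). Put $D=TF-TW\ge0$, so that $PD(s,a)\le D(s)+\mathrm{gap}(s,a)$. The killing probability $q$ satisfies $(1-q)\,\mathrm{gap}\le\lambda q$. Hence $(1-q)PD\le D+\lambda q$, and summing gives (2). The last claim follows by coupling. ∎

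**Lemma 6 (Amplification).** Let $n\ge2$ and $\xi=\gamma^{n-1}(1-\gamma)/(5n)$. Suppose priced $n$-step problems can be solved to accuracy $\xi$ with overhead $\Omega\ge1$. Then, in a priced discounted MDP, $(1-\gamma)V^*$ can be estimated to accuracy $2\gamma^{(n-1)k}$ with overhead $(\Omega\xi^{-O(1)})^{k+1}$, for every $k\ge0$. The same implication holds when all calls are charged 1.

*Proof.* Scale the rewards $r$ by $1-\gamma$ and put $\eta_k=\gamma^{(n-1)k}$. We construct $U_k=\sum_{i<k}D_i$ with $\|V^*-U_k\|_\infty\le\eta_k$, where $D_i$ has an unbiased sampler bounded by $\eta_i$. Start from $U_0=0$.

The difference $G=V^*-U_k$ solves the Bellman equation with reward $b=r+\gamma PU_k-U_k\le2\eta_k$. It also solves it with reward $\bar b=\max(b,-2\eta_k)$, because $-2\eta_k+\gamma PG\le-\eta_k\le G$. The $n$-step optimal value for $\bar b$ is therefore within $\gamma^n\eta_k$ of $G$.

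Estimate $r$ to accuracy $\xi\eta_k/2$ and each $\gamma PD_i-D_i$ to accuracy $2^{i-k-1}\xi\eta_k$. For some $Q=\xi^{-O(1)}$, this takes at most $Q^{k+1}$ simulator calls and $Q^{k-i}$ samples of each $D_i$. Clipping the sum to $[-2\eta_k,2\eta_k]$ estimates $\bar b$ to accuracy $\xi\eta_k$.

Attach such an estimate to each transition, and apply the solver to their rescaled discounted sum. The added error is at most $5n\xi\eta_k$, so the output estimates $G$ to accuracy $\eta_{k+1}$. Clip it to $[-\eta_k,\eta_k]$ and let $D_k$ be its mean.

Charges do not increase along a walk, so the overhead $\omega_k$ of $D_k$ satisfies $\omega_k\le\Omega(Q^{k+1}+\sum_{i<k}Q^{k-i}\omega_i)$. By induction, $\omega_k\le(2\Omega Q)^{k+1}$. The same sample sizes estimate $U_k$ to accuracy $\eta_k$. ∎

**Lemma 7 (Tilting).** Fix $w\ge1$ and put $\rho=(2A)^{-w}/16$. Consider a priced problem with $m=qw$ steps, $q$ large, whose terminal histories are successes or failures. There are policies $\mu_1,\dots,\mu_q$ with the following properties, where $p_j$ is the success probability of $\mu_{j+1}$ started at depth $jw$.

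(a) If a policy $\pi$ succeeds with probability at least $1/2$, then $\mathbb E_\pi p_j(s_{jw})\ge\rho$ for some $1\le j\le(1-\rho)q$.

(b) A walk of $\mu_{j+1}$ from $s_{jw}$ can be sampled so that, for each $j<j'\le q$, the calls at depths below $j'w$ have expected total charge at most $(9e(w+1))^{j'-j}\chi(s_{jw})$.

*Proof.* Put $\mu_q=u$. For $j<q$, let

$$f_j=\frac{\chi(s_{jw})}{8\chi(s_{(j-1)w})}\ge2\rho.$$

Give score 1 to a success and $f_j$ to a failure, and let $v_j$ be the expected score under $\mu_{j+1}$. Set $\mu_j=u$ at depths below $jw$. At the other depths, set

$$\mu_j(a|s)=\mu_{j+1}(a|s)\,Pv_j(s,a)/v_j(s).$$

(a) The product $M_j=\prod_{t\ge jw}v_j(s_{t+1})/Pv_j(s_t,a_t)$ has conditional mean 1 given $s_{jw}$, under any policy. On a successful walk, telescoping gives

$$1\ge\prod_t\mu_1(a_t|s_t)=\frac{\chi(s_m)}{\chi(s_0)}\prod_{j<q}\frac1{v_j(s_{jw})M_j}\ge(2A)^{-w}\prod_{j<q}\frac{8f_j}{v_j(s_{jw})M_j}.$$

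For large $q$, the arithmetic–geometric mean inequality shows that the average of $v_j(s_{jw})M_j/f_j$ is at least 6 on such a walk. Take expectations under $\pi$ and use $v_j\le p_j+f_j$. The average of $\mathbb E_\pi[p_j/f_j]$ is at least 2, so that of $\mathbb E_\pi p_j$ is at least $4\rho$. The indices above $(1-\rho)q$ contribute at most $2\rho$ to it.

(b) To draw from $\mu_j(\cdot|s)$ at depth at least $jw$, sample walks of $\mu_{j+1}$ from $s$ and accept each with probability equal to its score. Return the first action of the first accepted walk. The expected number of trials is at most $1/f_j$.

Fix $j'$ and count only calls at depths below $j'w$. Let $r=j'-j\ge0$. We claim that a walk of $\mu_j$ from depth $t\in[(j-1)w,j'w)$ has expected charge at most

$$9^r\binom{j'w-t+r}{r+1}\chi(s_{(j-1)w}).$$

For $r=0$ there is one counted call per step. For $r\ge1$, induction bounds the charge of the step at depth $t'$ by

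$$\Big(1+8\cdot9^{r-1}\binom{j'w-t'+r-1}{r}\Big)\chi(s_{(j-1)w}).$$

Summing over $t'$ proves the claim. Apply it to $\mu_{j+1}$ at $t=jw$ and use $\binom{n}{k}\le(en/k)^k$. ∎

**Proposition 8 (Priced Solver).** For every $\theta>0$ there is a $C$ such that all priced $m$-step problems can be solved to accuracy $\xi$ with overhead $e^{\theta m}(2/\xi)^C$.

*Proof.* Call $\theta$ *attainable* if the conclusion holds for it. A finite-horizon problem can be viewed as a discounted one with $\gamma=e^{-1/n}$, which multiplies its value by $\gamma^m$. Lemma 6 then gives the following.

> (∗) If $n$-step problems can be solved to accuracy $1/(30n^2)$ with overhead $\Omega$, then $(\log\Omega+O(\log n))/(n-1)$ is attainable.

Nested averaging with $n=2$ shows that some $\theta$ is attainable. Suppose that the infimum $\theta_*$ is positive. Fix $w$ with $9e(w+1)\le e^{\theta_*w/2}$, take $\rho$ from Lemma 7, and put $\alpha=\rho/8$. We show that every attainable $\theta$ can be replaced by $(1-\alpha\rho/8)\theta$, which is a contradiction.

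*One block.* Let $m$ be a large multiple of $w$ and let $\zeta=e^{-\sqrt m}$. Suppose terminal functions $W'$ and $W$ are available with overheads $\omega',\omega\ge1$. Given $e^{-O(\sqrt m)}\le D\le1$, put

$$Z=\max(W',\min(W,W'+D)).$$

We construct an available $\hat W$ at the start of the block with

$$TZ-(1-\alpha)D-\zeta\le\hat W\le TZ+\zeta\tag{3}$$

and overhead $e^{\theta m+o(m)}(\omega'+e^{-\rho\theta m/2}\omega)$.

Kill walks with respect to $W'$, using $\lambda=\rho D/2$. A surviving walk succeeds with probability $(Z-W')/D$, decided as part of the last transition. Implement these probabilities within $\zeta^2$; the resulting errors fit in the $\zeta$ of (3). Apply Lemma 7 and define, at depth $jw$,

$$F_j=(TW'+Dp_j-\lambda)^+,$$

where $p_j$ is evaluated for an unflagged walk. By (2), $F_j\le TZ$. Let $\hat W$ be the mean of an estimate, of accuracy $\zeta/2$, of

$$\max\Big(TW',\ \max_{j\le(1-\rho)q}TF_j\Big).$$

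This gives the upper bound in (3). It also gives the lower bound when $TZ-TW'\le(1-\alpha)D$.

Otherwise, let $\pi$ be optimal for $Z$. Then $TW'-\mathbb E_\pi W'\le\alpha D$ and $\mathbb E_\pi(Z-W')\ge(1-\alpha)D$. By (1), $\pi$ succeeds with probability at least $3/4-\alpha-o(1)>1/2$. Lemma 7(a) gives a $j$ with

$$TF_j\ge TW'-\alpha D+\rho D/2\ge TW'+\alpha D\ge TZ-(1-\alpha)D.$$

For the cost, all required accuracies are $e^{-O(\sqrt m)}$. A killing decision at depth $t$ has overhead $e^{\theta(m-t)+o(m)}\omega'$. By Lemma 7(b), $F_j$ has overhead

$$e^{o(m)}\big(e^{\theta(m-jw)}\omega'+e^{\theta(m-jw)/2}\omega\big).$$

Solving the first $jw$ steps multiplies this by $e^{\theta jw+o(m)}$, as required.

*Many blocks.* Take $n=\lceil\sqrt m\rceil$ blocks and put $\eta_{b,i}=\mathbb P(\mathrm{Bin}(b,\alpha)<i)$. We define $W_{b,i}$, for $0\le i\le b+1$, at histories with $b$ blocks remaining. Let $W_{0,0}$ be the mean payoff and let $W_{b,b+1}=0$. Let $W_{b+1,0}$ approximate $TW_{b,0}$ within $\zeta$. For $1\le i\le b+1$, obtain $W_{b+1,i}$ from (3) with

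$$W'=W_{b,i},\qquad W=W_{b,i-1},\qquad D=\eta_{b,i}-\eta_{b,i-1}\ge\alpha^b.$$

Since $\eta_{b+1,i}=(1-\alpha)\eta_{b,i}+\alpha\eta_{b,i-1}$, induction gives

$$V^*-\eta_{b,i}-b\zeta\le W_{b,i}\le V^*+b\zeta,$$

with overhead $\exp((b+1)(\theta m+o(m))-i\rho\theta m/2)$. At $b=n$ and $i=\lfloor\alpha n/2\rfloor$, the error is $e^{-\Omega(\sqrt m)}$ and the overhead is $\exp((1-\alpha\rho/4+o(1))\theta nm)$. Average polynomially many samples and apply (∗) with horizon $nm$. ∎

Call a set of $m$-step walks *rare* if some price equals 1 at the start and is at least $e^{cm}A^{-m}$ on the set. The constant $c>0$ is fixed in the next lemma. Proposition 8 can afford a payoff that is $e^{cm}$ times more expensive on a rare set.

Given terminal functions $F\ge F'$, we construct two such sets.

In the *default problem*, a uniformly random default action is shown before each step. Let $\mathcal L$ be the set of walks that take the default at least $9m/(8A)$ times. Let $\mathrm{Wide}(F,F')$ be the optimal value for payoff $F$ on $\mathcal L$ and $F'$ elsewhere. Write $V(s,n)$ for this value at $s$ after $n$ agreements, before the next default is drawn, and put $Q(s,a,n)=P[V(\cdot,n)](s,a)$.

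In the *marked problem*, a counter starts at $n_0=0$. At $s_t$ we estimate every $Q(s_t,a,n_t+1)$ to accuracy $\xi/(2Am)$ and mark an action with the smallest estimate. The counter increases by one if the marked action is taken. Otherwise it increases by one with probability $1/A$. Let $\mathcal H(F,F')$ be the set of walks that take the marked action at most $m/(2A)$ times.

**Lemma 9 (Dichotomy).** For some $c=c(A)>0$, the sets $\mathcal L$ and $\mathcal H=\mathcal H(F,F')$ are rare, and every policy satisfies

$$\mathrm{Wide}(F,F')\ge\mathbb E[F\mathbf 1_{\mathcal H^c}+F'\mathbf 1_{\mathcal H}]-\xi-e^{-cm}.$$

*Proof.* For $\mathcal L$, let $u$ give the default probability $9/(8A)$. For $\mathcal H$, let it give the marked action probability $1/(2A)$. Spread the remaining mass evenly. On the respective set, the price is at least $A^{-m}e^{m\,\mathrm{kl}}$, where $\mathrm{kl}>0$ is the binary relative entropy of that probability with respect to $1/A$.

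Following the default shows that $V(s,n)\ge\min_aQ(s,a,n+1)$. Playing a fixed action $a$ shows that

$$V(s,n)\ge\tfrac1AQ(s,a,n+1)+(1-\tfrac1A)Q(s,a,n).$$

Use the first inequality when the marked action is taken and the second otherwise. Each step loses at most $\xi/m$ in expectation, so $V(s_0,0)\ge\mathbb EV(s_m,n_m)-\xi$.

Outside $\mathcal H$, the conditional means of the counter increments sum to at least $5m/(4A)$. By the Azuma–Hoeffding inequality, a walk lies outside $\mathcal H$ and has $n_m<9m/(8A)$ with probability at most $e^{-m/(32A^2)}$. ∎

## 5 The Tiered Planning Algorithm

We cut the horizon into blocks and maintain estimates $W_0\le W_1\le\cdots$ of increasing cost, called *tiers*. An ordinary Bellman update uses up one tier per block. Lemma 9 offers two ways to regain tiers. Either a rare set of random walks is as good as the optimal walk, or the optimal walk lies in a rare set that we can recognize. A search rule deals with the tiers at which neither helps.

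Fix $\beta\in(0,1/10)$ and let $N\ge h$ be sufficiently large. Put

$$J=1200,\quad m=\lceil C_0\log N\rceil,\quad R=e^{cm/(J+1)},\quad\zeta=N^{-100},\quad\kappa=N^{-5\beta},\quad\eta_k=4e^{-\kappa k}.$$

Let $K=O(N^{5\beta}\log N)$ be the least integer with $\eta_{K-1}\le N^{-3}/2$. Pad $h$ to a multiple of $m$. Histories at block boundaries are written $x$, and the next boundary is $x'$. From now on, $T$ refers to the current block.

We use Proposition 8 in two ways.

- A *fine call* has accuracy $N^{-200}$. We choose $C_0$ so that its overhead is at most $R^{1/4}$ and $e^{-cm}\le\zeta$. The factors written $\mathrm{poly}(N)$ below have exponents independent of $C_0$, so we also make them at most $R^{1/4}$.
- A *coarse call* has accuracy $1/\mathrm{polylog}(N)$ and may include $\mathrm{polylog}(N)$ repetitions. Taking $\theta$ small after $C_0$ has been fixed makes its overhead at most $N^\beta$.

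A procedure has *weight* $\omega$ if it uses at most $\omega A^t$ expected simulator calls when $t$ steps remain.

Fine estimates introduce errors $O(m\zeta)$. We sum them over at most $O(N^2)$ steps and tiers, and multiply them by at most $N^{20}$. The results are $O(N^{-50})$ and are called *negligible*. We omit them from inequalities, since every comparison that has to absorb them has a margin of at least $N^{-10}$.

### 5.1 The Update Rule

At terminal histories, every $W_k$ is the mean payoff. Elsewhere $W_0=0$. We define the other tiers backward over boundaries, and in increasing order of $k$ at each boundary. For $k>K+2J$, put $W_k=W_{K+2J}$.

For $a<b$, let $\mathcal H_{a,b}=\mathcal H(W_b,W_a)$, with $\xi=\zeta$ and separate marks for each pair. Put $\mathcal H_k=\bigcup_{a<b<k}\mathcal H_{a,b}$. The *candidates* of tier $k\ge1$ at $x$ are:

1. $\mathrm{Wide}(W_{k+J},W_{k-1})$.
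2. The optimal value for payoff $W_{k+J}$ on $\mathcal H_k$ and $W_{k-1}$ elsewhere.
3. If $4\le k<K$, the search candidate of Section 5.2.

Tier $k$ estimates all candidates of tiers at most $k$, each to accuracy $\zeta/N$, and returns their maximum clipped to $[0,1]$. The mean of this output is $W_k(x)$. Thus $W_k$ is nondecreasing in $k$ and is within $\zeta$ of the largest of these candidates.

Candidate 1 gives $W_k\ge TW_{k-1}$. Lemma 9 and candidate 2 give, for every policy, $1\le k\le K+2J$ and $k\le b\le k+J$,

$$W_k(x)\ge\mathbb E\big[W_b(x')\mathbf 1_{\mathcal H_{k-1,b}^c}+W_{k-1}(x')\mathbf 1_{\mathcal H_{k-1,b}}\big],\tag{4}$$

$$W_k(x)\ge\mathbb E\big[W_{k+J}(x')\mathbf 1_{\mathcal H_k}+W_{k-1}(x')\mathbf 1_{\mathcal H_k^c}\big].\tag{5}$$

### 5.2 The Search Rule

Fix $4\le k<K$ and put

$$l=k-3,\qquad L=l+J-1,\qquad G_j=W_{L+j}-W_l\quad(j=0,1,2),$$

$$g=\eta_k/8,\quad\lambda=gN^{-4\beta},\quad I=\lceil J\log_2R\rceil,\quad\Delta=1/(100I),\quad\varphi=N^{-3\beta}/2.$$

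At a nonterminal boundary $x$, a walk first *signals* with probability

$$z(x)=\min\big(1,(W_{l+2}-W_{l+1})(x)/g\big).$$

It is then killed with probability $\min(1,(W_{l+1}-TW_l)^+(x)/\lambda)$. Inside the block it is killed as in Lemma 5, with $W=W_l$. All these probabilities are implemented within $\zeta$.

The boundary acts as one more step, with gap $(W_{l+1}-TW_l)^+$. The proof of Lemma 5 therefore gives, for one block, any $F\ge W_l$ and $1\le t\le m$,

$$\mathbb P(\text{killed})\le\big(W_{l+1}(x)-\mathbb EW_l(x')\big)/\lambda,\tag{6}$$

$$\mathbb E[\Lambda_t(TF-TW_l)(s_t)]\le(TF-W_{l+1})^+(x)+\lambda\,\mathbb P(\text{killed}).\tag{7}$$

Apply (7) in the default problem with $F=W_l+\mathbf 1_{\mathcal L}G_2$. Its value is candidate 1 of tier $l+1$. Hence every policy satisfies

$$\mathbb E[\Lambda_m\mathbf 1_{\mathcal L}G_2(x')]\le\lambda\,\mathbb P(\text{killed}).\tag{8}$$

We now construct available functions $Y_0,\dots,Y_I$ on boundaries, of decreasing cost. All vanish at terminal histories. Start with $Y_0=\min(1,G_0/g)$, implemented within $\zeta$. Three steps lead from $Y_i$ to $Y_{i+1}$.

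**Test.** Put $\hat Y=Y_i$ at a boundary. Inside a block, let $\hat Y(s)$ be the optimal value for payoff $\Lambda_mY_i(x')$, starting unflagged at $s$. A coarse call accepts $s$ if $\hat Y(s)\ge5\Delta$ and rejects it if $\hat Y(s)\le4\Delta$, with error probability at most $\zeta$.

**Alarm.** From $x$, grow a tree to the end of the horizon, with one sampled successor per action. Draw its signals and remove its killed branches. Process it from the leaves upward. A node is *triggered* if it signals or has an accepted child, and only triggered nodes are tested. A triggered node at depth $t$ adds $A^{-t}$ to a *load*. As soon as the load exceeds $\varphi$, stop before running the test and return 1. If this never happens, return 0. Let $\sigma(x)$ be the mean output, with $\sigma=0$ at terminal histories.

**Evaluation.** In the killed block problem from $x$, form $\mathcal H=\mathcal H(\Lambda_m\sigma,0)$ with $\xi=\Delta/2$. Estimate to accuracy $\Delta$ the optimal value for payoff $\Lambda_m\mathbf 1_{\mathcal H}Y_0(x')$. Let $Y'(x)$ be the mean of this estimate, and put $Y_{i+1}=z+(1-z)Y'$.

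The search candidate is

$$W_{l+1}(x)+\tfrac g2\big(Y_I(x)-2\Delta\big).$$

It uses only tiers below $k$ at $x$ itself, so the definition is not circular.

Fix an optimal policy $\pi^*$. Call its walk *successful* if it signals before being killed, and every boundary after its start, up to and including the signal, has $G_0\ge g$. Let $p(s)$ be the probability of success from $s$. Put $\bar W=\max(W_{l+2},TW_L)$.

**Lemma 10 (Search).** For $1\le i\le I$, every nonterminal boundary satisfies

$$p-9i\Delta\le Y_i\le2(\bar W-W_{l+1})/g+2\Delta.$$

Consequently the search candidate is at most $\bar W(x)$. If $p(x)\ge1/5$, it is at least $W_{l+1}(x)+g/25$.

*Proof.* We derive the bounds for $i+1$ from two weaker properties:

$$Y_i\ge p-9i\Delta\ \text{ on }\{G_0\ge g\},\qquad Y_i\le2G_1/g+2\Delta.$$

They hold for $i=0$. For larger $i$ they follow from the stated bounds, since $\bar W\le W_{L+1}$.

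*Upper bound.* By (7) with $F=W_L$, we have $Y'\le(\bar W-W_{l+1}+\lambda)/g+\Delta$. Also $z\le(\bar W-W_{l+1})/g$ and $\lambda/g\le\Delta/2$. Adding proves the upper bound.

*False alarms are unlikely.* Put $\hat G=G_1$ at boundaries and $\hat G=TW_{L+1}-TW_l$ inside blocks. By (2), $\hat Y\le2(\hat G+\lambda)/g+2\Delta$. A test therefore accepts with probability at most $2\hat G/(g\Delta)+\zeta$. A boundary signals with probability at most $G_1/g$.

Let $x=x_0,x_1,\dots$ be the boundaries of a uniformly random walk, and let $\Lambda$ denote its survival to the point in question. Following the defaults produces this walk and always lies in $\mathcal L$. A walk is first killed at most once, so summing (8) gives

$$\sum_{j\ge1}\mathbb E[\Lambda\,G_2(x_j)]\le\lambda.$$

Next apply (7) with $F=W_{L+1}$ in each block, using $TW_{L+1}\le W_{L+2}$. Summing over all steps gives

$$\sum_t\mathbb E[\Lambda\,\hat G(s_t)]\le O(m)\,(G_2(x)+\lambda).$$

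Weighting the nodes of the tree by $A^{-t}$ amounts to averaging over this walk. Each triggered node signals or has an accepted child. Thus the load, if the procedure were never stopped, would have mean $O(m)(G_2(x)+\lambda)/(g\Delta)$. By Markov's inequality,

$$\sigma\le\Gamma(G_2+\lambda),\qquad\Gamma=O\big(m/(g\Delta\varphi)\big).$$

Using (8) once more,

$$\mathrm{Wide}(\Lambda_m\sigma,0)\le2\Gamma\lambda=O(mN^{-\beta}/\Delta)\le\Delta.$$

Lemma 9 now gives

$$\mathbb E_{\pi^*}[\Lambda_m\sigma(x')\mathbf 1_{\mathcal H^c}]\le2\Delta.\tag{9}$$

*Successful walks raise the alarm.* Follow $\pi^*$ through the sampled tree. After its root, a successful walk visits only nodes with $\hat Y\ge p-9i\Delta$. The probability that it visits a node with $p<(9i+5)\Delta$ and then succeeds is at most $(9i+5)\Delta$. On any other successful walk, barring test errors, the signal is passed upward until the load exceeds $\varphi$. This happens at the root at the latest. Hence $\sigma\ge p-(9i+6)\Delta$.

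Combining this with (9),

$$Y'(x)\ge\mathbb E_{\pi^*}[\Lambda_m\mathbf 1_{\{G_0\ge g\}}\sigma(x')]-3\Delta\ge\mathbb E_{\pi^*}[\Lambda_m\mathbf 1_{\{G_0\ge g\}}p(x')]-9(i+1)\Delta.$$

Since $p(x)=z+(1-z)\mathbb E_{\pi^*}[\Lambda_m\mathbf 1_{\{G_0\ge g\}}p(x')]$, the lower bound follows. The final claim uses $9I\Delta+2\Delta\le0.11$. ∎

### 5.3 Cost Analysis

**Lemma 11.** Tier $k$ has weight at most $R^k$, and $W_k\le V^*$ up to a negligible error.

*Proof.* We induct in the order of definition. Every candidate is at most $TW_{K+2J}$ or a lower tier, which gives the second claim.

By the definition of rarity, a payoff of weight $\omega$ that is evaluated only on a rare set contributes weight $e^{-cm}\omega$ to the initial price. For $W_{k+J}$ this is at most $R^{k-1}$. Candidate 1 needs one fine call. Candidate 2 needs one fine call whose transitions make fine calls to compute the marks of at most $N$ pairs of lower tiers. Both have weight at most $\mathrm{poly}(N)R^{k-1/2}$.

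For the search, signals and killing decisions have weight $\mathrm{poly}(N)R^{l+2}$. The tree has at most $A^t$ nodes at depth $t$, so growing it has the same weight up to a factor $O(N)$. Let $\omega_i$ be the weight of $Y_i$, so that $\omega_0\le R^{L+1}$. The load limit bounds the weight of the alarm by

$$\mathrm{poly}(N)R^{l+2}+\varphi N^\beta\omega_i.$$

The evaluation nests two coarse calls around the alarm and uses $Y_0$ only on a rare set. Therefore

$$\omega_{i+1}\le\mathrm{poly}(N)R^{l+2}+\omega_i/2.$$

By the choice of $I$, $\omega_I\le\mathrm{poly}(N)R^{k-1}$. Averaging samples and summing over the candidates keeps the total below $R^k$. ∎

## 6 Sharper Bound on the Sample-Complexity of Local Planning

It remains to show that $K$ tiers suffice, although there may be far more than $K$ blocks. If $j(x)$ blocks remain at $x$, put

$$e_k(x)=\big(V^*(x)-j(x)N^{-3}-W_k(x)\big)^+,\qquad\Sigma_i=\sum_{i'\ge i}e_{i'},\qquad\Psi_k=e_k+\frac\kappa4\Sigma_{k+60}.$$

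**Lemma 12 (Error Decay).** At every boundary, $e_K=0$ and $\Psi_k\le\eta_k$ for all $k\ge0$.

*Proof.* Both claims hold at terminal histories. Assume them at all boundaries after $x_0$. Since $W_K\ge TW_{K-1}-\zeta$,

$$e_K(x_0)\le(\eta_{K-1}+\zeta-N^{-3})^+=0.$$

This settles $k\ge K$. Once the cases $k\ge4$ are proved, $k\le3$ follows from $\Psi_k\le1+\frac\kappa4\sum_{i\ge60}\eta_i\le2$. So fix $4\le k<K$, adopt the notation of Section 5.2, and put $\eta=\eta_k$. We may assume $e_k(x_0)>0$, since otherwise $\Psi_k(x_0)=0$.

*A stopping time.* Follow $\pi^*$ through boundaries $x_0,x_1,\dots$, drawing marks in every block. Put

$$\mathcal H^-=\mathcal H_{l-1,l+1},\qquad\mathcal H^+=\mathcal H_{l,l+60}.$$

Stop at the end $x_\tau$ of the first block that lies in $\mathcal H^-$, or lies outside $\mathcal H^+$, or ends with $G_0<g$. Such a block exists because $G_0=0$ at terminal histories. There are three possible endings.

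- **I.** The last block lies in $\mathcal H^-$, and $(W_L-W_{l-1})(x_\tau)\ge g$.
- **II.** The last block lies in neither $\mathcal H^-$ nor $\mathcal H^+$.
- **III.** Every other case.

For $t\ge1$, let $\tilde W_t=W_{l-1}(x_t)$ if the block ending at $x_t$ lies in $\mathcal H^-$, and let $\tilde W_t=W_l(x_t)$ otherwise. Define $\tilde e$ at $x_\tau$ from $e_{l-1}$ and $e_l$ in the same way. In case III, the last block lies in $\mathcal H^-\cup\mathcal H^+$ and $W_L(x_\tau)-\tilde W_\tau<g$.

Start an index at $i_0=k+60$. Add $J$ after a block in $\mathcal H^-\cup\mathcal H^+$, and subtract 1 after any other block. By (5) and the convexity of the positive part, $\Sigma_{i_t}(x_t)$ is a submartingale up to $\tau$. Moreover $i_\tau\ge k+59$ always, and $i_\tau>L$ in case III. Since $V^*(x_t)$ is a martingale,

$$\Psi_k(x_0)\le\mathbb EX-r,\qquad X=\tilde e+\frac\kappa4\Sigma_{i_\tau}(x_\tau),\qquad r=W_k(x_0)-\mathbb E\tilde W_\tau.\tag{10}$$

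In every case $X\le\Psi_{l-1}(x_\tau)\le\eta e^{4\kappa}$. We are therefore done unless $r<5\kappa\eta$, which we now assume.

*The total loss is small.* Write $\mathbb E_t$ for expectation given everything up to $x_t$, and put $\nu_t=W_{l+1}(x_t)-\mathbb E_t\tilde W_{t+1}$. By (4) at tier $l$,

$$W_l(x_t)-\mathbb E_t\tilde W_{t+1}\ge\mathbb E_t\big[(W_{l+1}-W_l)(x_{t+1})\mathbf 1_{(\mathcal H^-)^c}\big]\ge0.$$

Summed over $t<\tau$, the left side has expectation $r_0=W_l(x_0)-\mathbb E\tilde W_\tau\ge0$. Thus $\mathbb E\sum_{1\le t<\tau}(W_{l+1}-W_l)(x_t)\le r_0$. As $r=r_0+(W_k-W_l)(x_0)$, we obtain

$$\mathbb E\sum_{t<\tau}\nu_t\le2r_0+(W_{l+1}-W_l)(x_0)\le2r\le10\kappa\eta.\tag{11}$$

*Case I has probability at most $1/2$.* Let $b_t$ be the conditional probability that the block from $x_t$ ends in case I. By (5) at tier $l+2$,

$$g\,b_t\le W_{l+2}(x_t)-\mathbb E_t\tilde W_{t+1},$$

so $b_t\le z(x_t)+\nu_t/g$.

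Draw the signals and killing flags along the walk. Let $y$ be the probability of a signal at some $x_t$ with $t<\tau$, disregarding the flags. Sum the last inequality over the times $t<\tau$ with no earlier signal. This gives

$$\mathbb P(\mathrm I)-y\le y+10\kappa\eta/g.$$

By (6) and (11), the walk is killed before $x_\tau$ with probability at most $10\kappa\eta/\lambda=80N^{-\beta}$. All boundaries strictly between $x_0$ and $x_\tau$ have $G_0\ge g$. Hence $\mathbb P(\mathrm I)>1/2$ would imply $p(x_0)\ge1/4-o(1)\ge1/5$. Lemma 10 would then give $r\ge g/25=\eta/200$, contradicting $r<5\kappa\eta$.

*Cases II and III reduce the potential.* All functions in this step are evaluated at $x_\tau$. In case II, compare $X$ with $\Psi_{l+60}\le\eta e^{-57\kappa}$. The sum in $X$ has at most 58 additional terms, each at most $\eta$. Therefore

$$X\le(W_{l+60}-W_l)+\eta(1-30\kappa).$$

By (4) at tier $l+1$ and (11),

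$$\mathbb E[(W_{l+60}-W_l)\mathbf 1_{\mathrm{II}}]\le\mathbb E\sum_{t<\tau}\nu_t\le10\kappa\eta.$$

In case III, the sum in $X$ omits the $J-59=1141$ terms $e_{l+59},\dots,e_L$ that occur in $\Psi_{l-1}$. If $e_L\ge g$, then

$$X\le\eta e^{4\kappa}-\tfrac{1141}{32}\kappa\eta\le\eta(1-30\kappa).$$

If $e_L<g$, then $\tilde e<2g$, and $X\le2g+\frac\kappa4\sum_{i>k}\eta_i\le\eta/2$.

Combining the three cases in (10), and using $r\ge0$,

$$\Psi_k(x_0)\le\eta\big(1+\tfrac52\kappa-15\kappa+10\kappa\big)<\eta.\qquad∎$$

**Theorem 13 (Main Result).** For every $A\ge2$ and $\beta>0$ there is a constant $C$ such that the following hold for all $\epsilon,\delta\in(0,1)$.

(a) In every $h$-step problem, an $(\epsilon,\delta)$-correct estimate of $V^*(s)$ can be computed with at most

$$A^h\exp\big(C(h/\epsilon)^\beta\big)\log(2/\delta)$$

simulator calls.

(b) In every MDP with discount $\gamma\in[1/2,1)$, such an estimate can be computed with at most

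$$C_\gamma\,(1/\epsilon)^{\frac{\log A}{\log(1/\gamma)}+C(1-\gamma)^{-\beta}}\log(2/\delta)$$

simulator calls, where $C_\gamma$ depends only on $A$, $\beta$ and $\gamma$.

*Proof.* (a) Let $N$ be the larger of $h/\epsilon$ and a sufficiently large constant. By Lemmas 11 and 12, one run of tier $K$ has accuracy $2N^{-2}\le\epsilon/10$. Its expected cost is at most

$$A^{h+m}R^K=A^h\exp\big(O(N^{5\beta}\log^2N)\big).$$

Carry out the construction with $\beta$ replaced by $\min(\beta/6,1/20)$, and take medians as in Section 3.2.

(b) Apply Lemma 6 with unit charges and $n=\lceil1/\log(1/\gamma)\rceil+1$. Then $n=O(H)$ and $1/\xi=O(H^2)$. The construction in (a), with exponent $\beta/3$, supplies $\Omega=A^n\exp(O(H^\beta))$. The resulting exponent of $1/\epsilon$ is

$$\frac{n\log A+O(H^\beta)}{(n-1)\log(1/\gamma)}\le d_\gamma+O(H^\beta),$$

because the denominator is at least 1. ∎

**Corollary 14 (Games Against Nature).** Suppose a player and a fair coin alternate $n$ binary moves, with an arbitrary payoff in $[0,1]$. For any inverse-polynomial $\epsilon<1/2$, estimating the value within $\epsilon$ with probability $2/3$ has query complexity between $\Omega(2^{n/2})$ and $2^{n/2+n^{o(1)}}$.

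*Proof.* Apply Proposition 3 and Theorem 13(a) with $A=2$ and $h=n/2+O(1)$. ∎

## 7 Conclusion

The effort needed to learn one optimal value is governed by the number of action sequences. Arbitrary random transitions add only $H^{o(1)}$ to an exponent of order $H$, and no metric or bound on the number of successors is needed.

The result is asymptotic and treats $A$ as fixed. Its constants are very large, and we make no claim about practical performance. We have not determined the exact order of the additive term, or whether a similar bound holds when an adversary also moves.
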